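\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\crefname{proposition}{Proposition}{Propositions}
\crefname{claim}{Claim}{Claims}

\newcommand{\E}{\mathbf{E}}
\newcommand{\e}{\mathrm{e}}

\title{From the AM-GM Bound to Tails of Heterogeneous Sums:\\ The Optimal Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Skorski's analysis of the missing mass uses the AM-GM inequality to bound the moment generating function of an independent sum by that of an IID sum with the averaged law. We find by how much deviations must be rescaled for \emph{tails} to compare in the same way, up to a multiplicative constant. Over all separable Banach spaces the infimum of the valid scaling factors is $\frac{\e+1}{\e-1}$, and it is $\frac{\e}{\e-1}$ for symmetric summands. In Hilbert spaces every factor above $1$ is valid, with a constant that depends on neither the dimension nor the number of terms. Among the spaces $\ell_p(E)$ with $1\leqslant p<\infty$, only Hilbert spaces have this property.
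\end{abstract}

\section{Introduction}

\subsection{Homogenization Problem}

Let $X_1,\ldots,X_m$ be independent with laws $\mu_1,\ldots,\mu_m$, and let $\bar X_1,\ldots,\bar X_m$ be IID with the averaged law $\bar\mu=\frac1m\sum_i\mu_i$. We compare the \emph{heterogeneous} and the \emph{homogenized} sum
\begin{align*}
S=X_1+\cdots+X_m,\qquad \bar S=\bar X_1+\cdots+\bar X_m .
\end{align*}
The key step in Skorski's work on the missing mass~\cite[Theorem 1]{skorski} is the bound
\begin{align}\label{eq:amgm}
\E\,\e^{tS}\leqslant\Big(1+\frac1m\sum_{k\geqslant2}\frac{t^k}{k!}\sum_{i}\E X_i^k\Big)^m=\E\,\e^{t\bar S}
\end{align}
for centered, say bounded, real summands. It is an instance of the AM-GM inequality, a device that goes back at least to Hoeffding~\cite{hoeffding63}. The inequality between the outer terms needs no centering, and holds for random vectors with $\langle t,S\rangle$ in place of $tS$.

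Equality holds for identical laws, so \eqref{eq:amgm} cannot be improved in terms of $\bar\mu$ alone. Its purpose, however, is to give confidence regions, and the passage through Chernoff's inequality can lose a lot. The natural strengthening is a direct comparison of tails,
\begin{align}\label{eq:tails}
\Pr[\|S\|>c\,r]\leqslant C\cdot\Pr[\|\bar S\|>r]\qquad\text{for all }r>0,
\end{align}
which transfers \emph{every} tail bound for IID sums to heterogeneous sums. The scaling factor $c$ is the important constant here. For gaussian-like tails it divides the exponent by $c^2$, whereas $C$ only changes the exponent by $\log C$.

All spaces in this paper are real, separable and nonzero. For a Banach space $E$, let $\kappa(E)$ be the infimum of those $c$ for which some finite $C$ makes \eqref{eq:tails} true for all $m$ and all independent $E$-valued summands. Define $\kappa_{\mathrm{sym}}(E)$ in the same way with symmetric summands. The case $m=1$ shows that both are at least $1$.

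For Bernoulli summands, Hoeffding~\cite{hoeffding56} compared tails without any loss, away from the mean. Pruss~\cite{pruss} proved \eqref{eq:tails} for symmetric summands with $c=2$ and $C=8$. Montgomery-Smith and Pruss~\cite{msp} noted that his proof works in any Banach space, and removed the symmetry assumption at the price of unspecified absolute constants. Recently Kontorovich~\cite{kont1,kont2} obtained homogenization inequalities, up to constant factors, for divergences between product measures. To our knowledge the optimal scaling in \eqref{eq:tails} was not known, either for Banach spaces in general or for $\ell_2$.

\subsection{Our Contribution}

\subsubsection{Lower Bound: An Example from Missing Mass}

To sample from $\bar\mu$, one picks a uniform label $i$ and then samples from $\mu_i$. After $m$ draws some labels remain unseen. Their fraction is the missing mass of the uniform distribution, and has mean
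\begin{align*}
q=q_m=(1-1/m)^m\nearrow 1/\e .
\end{align*}
We construct vectors whose norm detects this loss.

\begin{theorem}[Extremal example]\label{thm:example}
For every $m$ there are independent, finitely supported vectors $X_1,\ldots,X_m$ in some $\ell_\infty^d$ such that, almost surely, $\|S\|=\frac{1+q}{1-q}$ and $\|\bar S\|\leqslant3$, while
\begin{align*}
\Pr[\|\bar S\|>1+4\epsilon]\leqslant2\e^{-2m\epsilon^2},\qquad 0<\epsilon\leqslant1 .
\end{align*}
There are also symmetric vectors with the same properties, except that $\|S\|=\frac1{1-q}$.
\end{theorem}

Thus for $c<\frac{\e+1}{\e-1}$ the constant $C$ in \eqref{eq:tails} would have to grow exponentially with $m$.

\subsubsection{Matching Bound for Banach Spaces}

\begin{theorem}[Optimal scaling]\label{thm:banach}
There is an absolute constant $C$ such that for independent summands in any Banach space, all $0<\delta\leqslant1$ and all $r>0$,
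\begin{align*}
\Pr\Big[\|S\|>\Big(\frac{\e+1}{\e-1}+\delta\Big)r\Big]\leqslant\frac{C}{\delta^2}\,\Pr[\|\bar S\|>r].
\end{align*}
For symmetric summands, $\frac{\e+1}{\e-1}$ can be replaced by $\frac{\e}{\e-1}$.
\end{theorem}

Since $c_0$ contains every $\ell_\infty^d$, the two theorems give
\begin{align*}
\max_E\kappa(E)&=\kappa(c_0)=\frac{\e+1}{\e-1}=2.163\ldots,\\
\max_E\kappa_{\mathrm{sym}}(E)&=\kappa_{\mathrm{sym}}(c_0)=\frac{\e}{\e-1}=1.581\ldots
\end{align*}
These are the optimal scalings in the inequalities of~\cite{msp} and~\cite{pruss}.

\subsubsection{Technical Result: Dimension-Free Bounds for Hilbert Spaces}

The example needs high dimension. Our main positive result shows that high dimension does no harm when the norm is Euclidean.

\begin{theorem}[Hilbert spaces]\label{thm:hilbert}
There is an absolute constant $C$ such that for independent summands in any Hilbert space $H$, all $0<\delta\leqslant1$ and all $r>0$,
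\begin{align*}
\Pr[\|S\|>(1+\delta)r]\leqslant\e^{C/\delta^2}\,\Pr[\|\bar S\|>r].
\end{align*}
In particular $\kappa(H)=1$.
\end{theorem}

No moment, centering or symmetry assumption is made, and the probabilities may be arbitrarily small. The core of the proof is the case of bounded summands, where the factor is polynomial and the radius needs to shrink only by the size of a few terms. We state it for finite measures, because \Cref{thm:hilbert} requires that form.

\begin{theorem}[Bounded summands]\label{thm:bounded}
Let $\nu_1,\ldots,\nu_m$ be finite nonnegative measures on the ball $\{\|x\|\leqslant b\}$ of a Hilbert space $H$, and let $\bar\nu$ be their average. For all $y\in H$ and $0<8b\leqslant h\leqslant r$,
\begin{align*}
(\nu_1*\cdots*\nu_m)\{z:\|z-y\|>r\}\leqslant600\Big(\frac rh\Big)^2\,\bar\nu^{*m}\{z:\|z-y\|\geqslant r-h\}.
\end{align*}
\end{theorem}

\begin{remark}[Method]
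We apply the AM-GM bound at a random argument $t$. This argument is a Brownian motion, stopped when the tilted IID sum starts to reach the sphere of radius $r$. The ingredients are borrowed from the method of mixtures~\cite{rs} and from Eldan's stochastic localization~\cite{eldan}. Unlike in localization, our stopping rule looks at a purely linear tilt, under which the summands stay independent.
\end{remark}

\begin{remark}[Other centers]
Replacing each $X_i$ by $X_i-y/m$ shifts both sums by $-y$. Hence \Cref{thm:hilbert} and the first part of \Cref{thm:banach} hold for balls with any center, for example $\E S$ when it exists.
\end{remark}

\subsubsection{Lower Bound: Non-Euclidean Norms}

One might hope to extend \Cref{thm:hilbert} to smooth norms, or to norms close to Euclidean ones. This is impossible in general. Let $\ell_p(E)$ be the space of sequences in $E$ with the norm $(\sum_i\|x_i\|^p)^{1/p}$.

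\begin{theorem}[Characterization]\label{thm:char}
Let $E$ be a Banach space and $1\leqslant p<\infty$. Then $\kappa(\ell_p(E))=1$ if and only if $p=2$ and the norm of $E$ comes from an inner product. In particular $\kappa(\ell_p)>1$ for every $p\neq2$.
\end{theorem}

\begin{remark}[What is not settled]
The optimality claims concern the scaling only. We do not claim that the factors $\delta^{-2}$, $\e^{C/\delta^2}$ and $(r/h)^2$ are best possible. We also do not determine whether $\delta=0$ is allowed in \Cref{thm:banach} with some finite constant, or the value of $\kappa(\ell_p)$ for $p\neq2$.
\end{remark}

\subsubsection{Application: Transfer of Moment Inequalities}

Rosenthal-type moment bounds pass from IID sums to heterogeneous sums with the same constant. For comparison, \cite[Lemma 2]{msp} has the constant $12$ for $k=2$.

\begin{corollary}[Moments]\label{cor:moments}
For independent summands in any Banach space and $1\leqslant k<\infty$,
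\begin{align*}
(\E\|S\|^k)^{1/k}\leqslant\frac{\e+1}{\e-1}\,(\E\|\bar S\|^k)^{1/k}.
\end{align*}
For each $k$, no smaller constant works in $c_0$ for all $m$.
\end{corollary}

\subsubsection{Application: Chi-Square Statistic of a Heterogeneous Sample}

Let $Y_1,\ldots,Y_m$ be independent letters from a finite alphabet, with averaged law $p>0$. Let $N_a$ be the count of the letter $a$, and put $\chi^2=\sum_a(N_a-mp_a)^2/(mp_a)$. Then $\chi^2=\|S\|^2$ for the vectors $X_i=\big((\mathbb I(Y_i=a)-p_a)/\sqrt{mp_a}\big)_a$. By \Cref{thm:hilbert},
\begin{align*}
\Pr[\chi^2>(1+\delta)^2x]\leqslant\e^{C/\delta^2}\Pr[\bar\chi^2>x],\qquad x>0,\quad 0<\delta\leqslant1,
\end{align*}
where $\bar\chi^2$ is the statistic of an IID sample from $p$. The bound is uniform in the alphabet size and in $p$, so it also covers sparse tables.

\section{Preliminaries}

Throughout, $\rho_1,\rho_2,\ldots$ are independent uniform signs, independent of everything else. We write $\|Z\|_{L^k}=(\E\|Z\|^k)^{1/k}$ and $X=(X_1,\ldots,X_m)$. For fixed vectors $x=(x_1,\ldots,x_m)$ we put $R(x)=\|\sum_i\rho_ix_i\|_{L^2}$. By Jensen's inequality, deleting terms does not increase $R$. In particular $\|x_i\|\leqslant R(x)$. In a Hilbert space $R(x)^2=\sum_i\|x_i\|^2$.

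We use the bounded differences and Efron--Stein inequalities~\cite{blm}, and the following known facts.

\begin{proposition}\label{prop:known}
Let $\bar S^*=\max_{j\leqslant m}\|\bar X_1+\cdots+\bar X_j\|$. There is an absolute constant $C_0\geqslant1$ such that in every Banach space and for all $t>0$:
\begin{enumerate}
\item[(a)] $\Pr[\bar S^*>C_0t]\leqslant C_0\Pr[\|\bar S\|>t]$ (Montgomery-Smith~\cite[Corollary 4]{ms}).
\item[(b)] $\Pr[\|S\|>C_0t]\leqslant C_0\Pr[\|\bar S\|>t]$ (Montgomery-Smith and Pruss~\cite[Theorem 1]{msp}).
\item[(c)] If $\|\bar X_j\|\leqslant b$ and $\Pr[\bar S^*>t]\leqslant\frac1{32}$, then $\E\|\bar S\|^2\leqslant32(b^2+t^2)$ (Hoffmann-J{\o}rgensen, see~\cite[Proposition 6.8]{lt}).
\item[(d)] $\Pr[\|\sum_i\rho_ix_i\|\geqslant R(x)/2]\geqslant1/C_0$ (by the Kahane and Paley--Zygmund inequalities, see~\cite[Chapter 4]{lt}).
\end{enumerate}
\end{proposition}

\begin{lemma}[A rough bound]\label{lem:rough}
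Let $W=\|S\|+2R(X)$. There is an absolute constant $A\geqslant1$ such that
\begin{align*}
\Pr[W>At]\leqslant A\Pr[\|\bar S\|>t],\qquad t>0 .
\end{align*}
Consequently $\E W^2\leqslant A^3\,\E\|\bar S\|^2$.
\end{lemma}

\begin{proof}
Condition on the signs, and suppose that $l$ of them are positive. Then $\sum_j\rho_j\bar X_j$ has the law of $2(\bar X_1+\cdots+\bar X_l)-\bar S$, whose norm is at most $3\bar S^*$. Moreover $\sum_j\rho_j\bar X_j$ is the homogenized version of $\sum_i\rho_iX_i$. Using (d), (b) and (a) in this order,
\begin{align*}
\Pr[R(X)>6C_0^2t]&\leqslant C_0\Pr\Big[\Big\|\sum_i\rho_iX_i\Big\|>3C_0^2t\Big]\\
&\leqslant C_0^2\Pr[\bar S^*>C_0t]\leqslant C_0^3\Pr[\|\bar S\|>t].
\end{align*}
Combining this with (b) gives the tail bound. Integrating it gives the moment bound.
\end{proof}

The letter $A$ denotes this constant from now on.

Finally we recall Wald's likelihood ratio identity. Let $(B_t)$ be the coordinate process on continuous paths in $\mathbb R^d$. Let $\mathbb W_z$ be the law of Brownian motion started at $0$ with drift $z$. For every stopping time $\sigma$,
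\begin{align}\label{eq:wald}
\int_{\{\sigma<\infty\}}\exp\Big(\langle B_\sigma,z\rangle-\frac\sigma2\|z\|^2\Big)\,\mathrm d\mathbb W_0=\mathbb W_z[\sigma<\infty].
\end{align}
Indeed, the Cameron--Martin formula and optional stopping give this with $\{\sigma\leqslant t\}$ in place of $\{\sigma<\infty\}$, and one lets $t\to\infty$.

\section{Proofs}

We generate $\bar X_j$ by drawing a uniform label $I_j\in[m]$ and then sampling from $\mu_{I_j}$. Let $D=\{I_1,\ldots,I_m\}$, and let $M=1-|D|/m$ be the missing mass of the labels. Then $\Pr[i\notin D]=\E M=q\leqslant1/\e$.

\subsection{Proof of \Cref{thm:example}}

Let $L=\lceil m^2\e^{2m}\rceil$, and let $V_1,\ldots,V_m$ be independent uniform ``colors'' in $[L]$. Index the coordinates by $u\in[L]^m$ and define
\begin{align*}
X_i(u)=\frac1m\Big(\frac{2}{1-q}\,\mathbb I(V_i=u_i)-1\Big).
\end{align*}
All coordinates of $S$ and $\bar S$ lie in $[-1,\frac{1+q}{1-q}]$. The sum $S$ attains the right endpoint at $u=(V_1,\ldots,V_m)$. This gives $\|S\|=\frac{1+q}{1-q}$ and $\|\bar S\|\leqslant3$.

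In the homogenized sum, the $j$-th term has the label $I_j$ and a fresh color $\bar V_j$. These colors are all distinct, except with probability at most $m^2/L\leqslant\e^{-2m}$. Suppose they are distinct and fix $u$. For each $i\in D$, at most one term with label $i$ has the color $u_i$. Therefore
\begin{align*}
-1\leqslant\bar S(u)\leqslant\frac{2(1-M)}{1-q}-1=1+\frac{2(q-M)}{1-q}.
\end{align*}
Changing one label changes $M$ by at most $1/m$, so $\Pr[M<q-\epsilon]\leqslant\e^{-2m\epsilon^2}$. As $2/(1-q)\leqslant4$, the tail bound follows.

For the symmetric example, index the coordinates by $(u,s)\in[L]^m\times\{-1,1\}^m$ and put
\begin{align*}
X_i(u,s)=\frac{\rho_is_i\,\mathbb I(V_i=u_i)}{(1-q)m}.
\end{align*}
Then $\|S\|=\frac1{1-q}$ and $\|\bar S\|\leqslant\frac1{1-q}$. When the colors are distinct we have $\|\bar S\|\leqslant\frac{1-M}{1-q}$, and we conclude as before. \qed

\subsection{Proof of \Cref{cor:moments}}

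We couple $S$ and $\bar S$ as follows. The labels are independent of $X$. At the first occurrence of label $i$ we use $X_i$ itself, and at later occurrences we use fresh samples from $\mu_i$. This is the idea behind Le Cam's Poissonization lemma~\cite[Section 3.5]{vw}, where the constant $1-1/\e$ appears for centered summands. We obtain
\begin{align}\label{eq:coupling}
\bar S=\sum_{i\in D}X_i+U,\qquad (D,U)\text{ independent of }X .
\end{align}
If the summands are integrable, then $\E[\bar S\mid X]=(1-q)S+\E U$. Since $\E\bar S=\E S$, taking expectations gives $\E U=q\,\E\bar S$. Hence
\begin{align}\label{eq:identity}
S=\frac{\E[\bar S\mid X]-q\,\E\bar S}{1-q}.
\end{align}
We may assume $\E\|\bar S\|^k<\infty$, which makes all summands integrable. Then \eqref{eq:identity} and Jensen's inequality give $\|S\|_{L^k}\leqslant\frac{1+q}{1-q}\|\bar S\|_{L^k}$, and $q\leqslant1/\e$. The vectors of \Cref{thm:example} satisfy $\|S\|\to\frac{\e+1}{\e-1}$ and $\limsup_m\|\bar S\|_{L^k}\leqslant1$, so the constant is optimal. \qed

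\subsection{Proof of \Cref{thm:banach}}

To use \eqref{eq:identity} for tails, we must show that rare values of $\bar S$ contribute little to its conditional mean. We start with a second moment bound.

\begin{claim}\label{cl:subset}
For fixed vectors $x_1,\ldots,x_m$ with sum $s$ we have $\|\sum_{i\in D}x_i\|_{L^2}\leqslant\|s\|+2R(x)$.
\end{claim}

\begin{proof}[Proof of Claim]
Write $x_J=\sum_{i\in J}x_i$. Given its size, $D$ is a uniform subset. So it suffices to show that $\|x_J-\frac jms\|_{L^2}\leqslant2R(x)$ for a uniform $j$-element subset $J$. Passing to the complement only flips the sign of $x_J-\frac jms$, so we assume $j\leqslant m/2$.

Take a uniform permutation $\pi$, and let $J=\pi(\{1,\ldots,j\})$ and $J'=\pi(\{j+1,\ldots,2j\})$. Swapping $\pi(l)$ with $\pi(j+l)$ preserves the law of $\pi$. Hence $x_J-x_{J'}$ has the law of $\sum_{l\leqslant j}\rho_l(x_{\pi(l)}-x_{\pi(j+l)})$, whose $L^2$ norm is at most $2R(x)$. Finally
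\begin{align*}
\E[x_J-x_{J'}\mid J]=x_J-\frac{j}{m-j}(s-x_J)=\frac m{m-j}\Big(x_J-\frac jms\Big),
\end{align*}
and Jensen's inequality applies.
\end{proof}

By scaling we take $r=1$. Put $\tau=\Pr[\|\bar S\|>1]$. Below, $C_1,C_2$ are absolute constants.

\begin{claim}\label{cl:boundedbanach}
\Cref{thm:banach} holds for $r=1$ when $\|X_i\|\leqslant A$ for all $i$.
\end{claim}

\begin{proof}[Proof of Claim]
Let $\eta=\eta_0\delta^2$, where $\eta_0\leqslant1/(32C_0)$ is a small absolute constant. If $\tau>\eta$ there is nothing to prove, provided $C\geqslant1/\eta_0$. Otherwise parts (a) and (c) of \Cref{prop:known} give $\|\bar S\|_{L^2}\leqslant C_1$.

Use the coupling \eqref{eq:coupling}. By \Cref{cl:subset} and \Cref{lem:rough},
\begin{align*}
\|U\|_{L^2}\leqslant\|\bar S\|_{L^2}+\|W\|_{L^2}\leqslant C_2 .
\end{align*}
Since $(D,U)$ is independent of $X$, \Cref{cl:subset} also gives $\E[\|\bar S\|^2\mid X]^{1/2}\leqslant W+C_2$. Consider the event
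\begin{align*}
G=\{W\leqslant A\}\cap\{\Pr[\|\bar S\|>1\mid X]\leqslant\eta\}.
\end{align*}
By \Cref{lem:rough} and Markov's inequality, $\Pr[G^c]\leqslant(A+1/\eta)\tau$. We split expectations according to whether $\|\bar S\|\leqslant1$, and apply the Cauchy--Schwarz inequality. This yields
\begin{align*}
\|\E\bar S\|\leqslant1+C_1\sqrt\eta,\qquad\|\E[\bar S\mid X]\|\leqslant1+(A+C_2)\sqrt\eta\quad\text{on }G.
\end{align*}
By \eqref{eq:identity}, on $G$ we have $\|S\|\leqslant\frac{1+q}{1-q}+O(\sqrt\eta)$. This is at most $\frac{\e+1}{\e-1}+\delta$ when $\eta_0$ is small enough. For symmetric summands $\E\bar S=0$, and we get $\|S\|\leqslant\frac1{1-q}+O(\sqrt\eta)\leqslant\frac\e{\e-1}+\delta$.
\end{proof}

It remains to truncate. We may assume $\tau\leqslant1/(2A)$. Since $\max_i\|X_i\|\leqslant W$, \Cref{lem:rough} and independence give
\begin{align*}
\sum_i\Pr[\|X_i\|>A]\leqslant-\log\Pr\big[\max_i\|X_i\|\leqslant A\big]\leqslant-\log(1-A\tau)\leqslant2A\tau .
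\end{align*}
The left side also equals $\sum_j\Pr[\|\bar X_j\|>A]$. Replace by zero every summand of norm above $A$. This commutes with averaging the laws and preserves symmetry. It changes each of $S$ and $\bar S$ with probability at most $2A\tau$. By \Cref{cl:boundedbanach}, the probability in the theorem is therefore at most $2A\tau+O(\delta^{-2})(1+2A)\tau$. \qed

\subsection{Proof of \Cref{thm:bounded}}

We first reduce to finite supports. Choose Borel maps of the ball into itself that have finite ranges and converge pointwise to the identity. If the theorem holds for the images of the $\nu_i$ under these maps, then it holds for the $\nu_i$. This follows from Fatou's lemma, since the set on the left is open and the set on the right is closed. So we assume that the $\nu_i$ are nonzero and finitely supported. Restricting to the span of $y$ and the supports, we take $H=\mathbb R^d$.

Put $K=600(r/h)^2$ and define the shell $\Sigma=\{z:r-h\leqslant\|z\|\leqslant r\}$. Let $f(z)$ be $0$ for $\|z\|\leqslant r-\frac34h$, be $1$ for $\|z\|\geqslant r-\frac14h$, and be linear in $\|z\|$ in between. The first claim says that a sum of small terms cannot have mass on both sides of the shell without having mass in it.

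\begin{claim}\label{cl:shell}
Let $T=Z_1+\cdots+Z_m-y$, where the $Z_j$ are independent and $\|Z_j\|\leqslant b$. If $\E f(T)=\frac1{16}$, then $\Pr[T\in\Sigma]\geqslant1/K$.
\end{claim}

\begin{proof}[Proof of Claim]
Let primes denote an independent copy, and put
\begin{align*}
v=\E\|T-T'\|^2=\sum_j\E\|Z_j-Z_j'\|^2 .
\end{align*}
The differences $Z_j-Z'_j$ are independent, symmetric and of norm at most $2b$. Expanding the fourth power gives $\E\|T-T'\|^4\leqslant3v^2+4b^2v$. If $v\geqslant16r^2$, this is at most $4v^2$, and the Paley--Zygmund inequality gives
\begin{align*}
\frac9{64}\leqslant\Pr\Big[\|T-T'\|^2>\frac v4\Big]\leqslant2\Pr[\|T\|>r]\leqslant2\,\E f(T)=\frac8{64}.
\end{align*}
Hence $v<16r^2$.

Let $T_j=T-Z_j$, and let $F_j$ be the event that $r-\frac34h-b\leqslant\|T_j\|\leqslant r-\frac14h+b$. Outside $F_j$ we have $f(T_j+Z_j)=f(T_j+Z_j')$. The event $F_j$ is independent of $(Z_j,Z_j')$, and it implies $T\in\Sigma$ because $2b\leqslant h/4$. As $f$ is $\frac2h$-Lipschitz, the Efron--Stein inequality gives
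\begin{align*}
\mathbf{Var}[f(T)]\leqslant\frac12\cdot\frac4{h^2}\sum_j\E\|Z_j-Z_j'\|^2\,\Pr[F_j]\leqslant32\Big(\frac rh\Big)^2\Pr[T\in\Sigma].
\end{align*}
The function $f(1-f)$ is at most $1$ and vanishes outside $\Sigma$. Therefore
\begin{align*}
\frac{15}{256}=\mathbf{Var}[f(T)]+\E\big[f(T)(1-f(T))\big]\leqslant33\Big(\frac rh\Big)^2\Pr[T\in\Sigma],
\end{align*}
and $33\cdot256/15<600$.
\end{proof}

Let $P$ and $Q$ be the measures $\nu_1*\cdots*\nu_m$ and $\bar\nu^{*m}$, both shifted by $-y$. The AM-GM inequality gives, as in \eqref{eq:amgm},
\begin{align}\label{eq:laplace}
\int\e^{\langle w,z\rangle}P(\mathrm dz)\leqslant\int\e^{\langle w,z\rangle}Q(\mathrm dz),\qquad w\in\mathbb R^d .
\end{align}
Let $Q_w$ and $\bar\nu_w$ be the probability measures proportional to $\e^{\langle w,z\rangle}Q(\mathrm dz)$ and $\e^{\langle w,x\rangle}\bar\nu(\mathrm dx)$. Then $Q_w$ is the law of $Z_1+\cdots+Z_m-y$ with $Z_j$ drawn independently from $\bar\nu_w$. The function $g(w)=\int f\,\mathrm dQ_w$ is continuous.

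If $g(0)\geqslant\frac1{16}$, then $P(\mathbb R^d)\leqslant Q(\mathbb R^d)\leqslant16\,Q\{\|z\|\geqslant r-h\}$ and we are done. So assume $g(0)<\frac1{16}$, and define the stopping time
\begin{align*}
\sigma=\inf\{t\geqslant0:\ g(B_t)\geqslant1/16\}.
\end{align*}

\begin{claim}\label{cl:stop}
If $z$ is in the support of $P$ and $\|z\|>r$, then $\mathbb W_z[\sigma<\infty]=1$.
\end{claim}

\begin{proof}[Proof of Claim]
Let $F$ be the set of maximizers of $\langle z,\cdot\rangle$ on the finite support of $\bar\nu$. Under $\mathbb W_z$ we have $B_t/t\to z$ almost surely, and hence $\bar\nu_{B_t}(F)\to1$.

We can write $z=x_1+\cdots+x_m-y$ with all $x_i$ in the support of $\bar\nu$. If all $Z_j$ lie in $F$, then $T=\sum_jZ_j-y$ satisfies $\langle z,T\rangle\geqslant\langle z,z\rangle$. Thus $\|T\|\geqslant\|z\|>r$ and $f(T)=1$. It follows that $g(B_t)\geqslant\bar\nu_{B_t}(F)^m\to1$.
\end{proof}

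On the event $\{\sigma<\infty\}$, continuity gives $g(B_\sigma)=\frac1{16}$. So $Q_{B_\sigma}(\Sigma)\geqslant1/K$ by \Cref{cl:shell}. Together with \eqref{eq:laplace} this gives, on the same event,
\begin{align*}
\int_{\|z\|>r}\e^{\langle B_\sigma,z\rangle-\sigma\|z\|^2/2}P(\mathrm dz)
&\leqslant\e^{-\sigma r^2/2}\int\e^{\langle B_\sigma,z\rangle}Q(\mathrm dz)\\
&\leqslant K\e^{-\sigma r^2/2}\int_\Sigma\e^{\langle B_\sigma,z\rangle}Q(\mathrm dz)\\
&\leqslant K\int_\Sigma\e^{\langle B_\sigma,z\rangle-\sigma\|z\|^2/2}Q(\mathrm dz).
\end{align*}
The last step uses $\|z\|\leqslant r$ on $\Sigma$. Now integrate over $\{\sigma<\infty\}$ with respect to $\mathbb W_0$ and apply \eqref{eq:wald}. By \Cref{cl:stop} the left side becomes exactly $P\{\|z\|>r\}$. The right side becomes at most $K\,Q(\Sigma)$. \qed

\subsection{Proof of \Cref{thm:hilbert}}

Take $r=1$, put $\tau=\Pr[\|\bar S\|>1]$, and let $b=\delta/16$. Call a summand \emph{large} if its norm exceeds $b$. Write $\mu_i=\nu_i+\lambda_i$, where $\nu_i$ is the restriction of $\mu_i$ to $\{\|x\|\leqslant b\}$. Since $\sum_i\|X_i\|^2\leqslant W^2$, \Cref{lem:rough} shows that at most $k_0=A^2/b^2$ summands are large, except with probability at most $A\tau$.

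For $J\subseteq[m]$ let $\lambda_J$ be the convolution of the $\lambda_i$ with $i\in J$. Let $P_J$ be the convolution of the $\nu_i$ with $i\notin J$, and let $Q_J$ be the $(m-|J|)$-th convolution power of their average. Empty convolutions equal the point mass at $0$. Splitting according to the set of large summands,
\begin{align*}
\Pr[\|S\|>1+\delta]\leqslant A\tau+\sum_{|J|\leqslant k_0}(\lambda_J*P_J)\{\|z\|>1+\delta\}.
\end{align*}
For each value $-y$ of the sum of the large terms, apply \Cref{thm:bounded} with radius $1+\delta$ and $h=\delta/2$. Integrating with respect to $\lambda_J$ gives
\begin{align*}
(\lambda_J*P_J)\{\|z\|>1+\delta\}\leqslant\frac{9600}{\delta^2}\,(\lambda_J*Q_J)\{\|z\|>1\}.
\end{align*}
For $J=[m]$ this inequality is trivial.

\begin{claim}\label{cl:large}
As measures, $\bar\mu^{*m}\geqslant\sum_{J\subseteq[m]}\e^{-|J|}\,\lambda_J*Q_J$.
\end{claim}

\begin{proof}[Proof of Claim]
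Let $\bar\lambda$ and $\bar\nu$ be the averages over all $m$ indices, so that
\begin{align*}
\bar\mu^{*m}=\sum_{k=0}^m\binom mk\,\bar\lambda^{*k}*\bar\nu^{*(m-k)}.
\end{align*}
Keeping only the terms with distinct indices gives $\bar\lambda^{*k}\geqslant k!\,m^{-k}\sum_{|J|=k}\lambda_J$. For $|J|=k$ we also have $\bar\nu^{*(m-k)}\geqslant(1-k/m)^{m-k}Q_J$. So $\lambda_J*Q_J$ appears with the coefficient
\begin{align*}
\frac{m!}{m^m}\cdot\frac{(m-k)^{m-k}}{(m-k)!}=\prod_{l=m-k+1}^m\Big(1-\frac1l\Big)^{l-1}\geqslant\e^{-k},
\end{align*}
where $0^0=1$.
\end{proof}

Combining these bounds,
\begin{align*}
\Pr[\|S\|>1+\delta]\leqslant\big(A+9600\,\delta^{-2}\e^{k_0}\big)\tau .
\end{align*}
Since $k_0=256A^2/\delta^2$, the factor is at most $\e^{C/\delta^2}$. \qed

\subsection{Proof of \Cref{thm:char}}

If $E$ is a Hilbert space then so is $\ell_2(E)$, and \Cref{thm:hilbert} applies. For the converse, assume $\kappa(\ell_p(E))=1$.

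\begin{claim}\label{cl:local}
For every $y\in E$ and all finitely supported IID vectors $\xi_1,\xi_2$ in $E$,
\begin{align}\label{eq:local}
\E\|y+\xi_1+\xi_2\|^p-2\,\E\|y+\xi_1\|^p+\|y\|^p\geqslant0 .
\end{align}
\end{claim}

\begin{proof}[Proof of Claim]
Extend $\xi_1,\xi_2$ to an IID sequence, and put $\phi_k=\E\|y+\xi_1+\cdots+\xi_k\|^p$. Note that $\phi_k=O((1+k)^p)$. Fix $0<\theta\leqslant1$. Define $X_i\in\ell_p(E)$ by placing $y/m$ in each of the first $m$ coordinates and then, independently with probability $\theta$, adding $\xi_i$ to coordinate $i$. As $m\to\infty$, the law of large numbers gives
\begin{align*}
\frac{\|S\|^p}m\to\alpha(\theta)=(1-\theta)\phi_0+\theta\phi_1\qquad\text{in probability}.
\end{align*}

For $i\leqslant m$, coordinate $i$ of $\bar S$ is $y$ plus $N_i$ independent copies of $\xi_1$. Here $N_1,\ldots,N_m$ are multinomial counts with $m$ trials and cell probabilities $\theta/m$. Let $\Phi_i$ be the $p$-th power of the norm of this coordinate. The $\Phi_i$ are exchangeable. Each of their moments is bounded uniformly in $m$, since $\Phi_i=O((1+N_i)^p)$ and $\E\,\e^{N_i}\leqslant\e^{\e-1}$. The pair $(N_1,N_2)$ converges in law to two independent Poisson variables of mean $\theta$. Hence $\mathbf{Cov}[\Phi_1,\Phi_2]\to0$, and Chebyshev's inequality gives
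\begin{align*}
\frac{\|\bar S\|^p}m\to\beta(\theta)=\e^{-\theta}\sum_{k\geqslant0}\frac{\theta^k}{k!}\phi_k\qquad\text{in probability}.
\end{align*}

Suppose that $\beta(\theta)<\beta'<\alpha'<\alpha(\theta)$ for some $\alpha',\beta'$. Take $r=(\beta'm)^{1/p}$ and $c=(\alpha'/\beta')^{1/p}>1$. The left side of \eqref{eq:tails} tends to $1$ and the right side tends to $0$, so $\kappa(\ell_p(E))\geqslant c$. This contradicts our assumption. Thus for all $\theta$,
\begin{align*}
0\leqslant\beta(\theta)-\alpha(\theta)=\frac{\theta^2}2(\phi_2-2\phi_1+\phi_0)+O(\theta^3),
\end{align*}
and we let $\theta\to0$.
\end{proof}

\begin{claim}
We have $p=2$.
\end{claim}

\begin{proof}[Proof of Claim]
Take $y=0$ and a unit vector $x$. If $\xi_1=\pm x$ with equal probabilities, \eqref{eq:local} reads $2^{p-1}-2\geqslant0$. So $p\geqslant2$.

Next let $a>1$ and $\eta=a^{-p/2}$. Let $\xi_1=-ax$ with probability $\eta$, and $\xi_1=x$ otherwise. The left side of \eqref{eq:local} equals
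\begin{align*}
(2^p-2)\big((1-\eta)^2+1\big)+2\eta(1-\eta)\big((a-1)^p-a^p-1\big).
\end{align*}
As $a\to\infty$, the first term is bounded and the second is asymptotic to $-2p\,a^{p/2-1}$. This rules out $p>2$.
\end{proof}

It remains to prove the parallelogram law. Fix $x,y\in E$, and for $j\in\mathbb Z$ put
\begin{align*}
\psi_j=\|y+jx\|^2,\qquad u_j=\psi_{j+1}-2\psi_j+\psi_{j-1}.
\end{align*}
Apply \eqref{eq:local} at the point $y+jx$, with $\xi_1=\pm x$ equally likely. It reads $\frac14(u_{j+1}-2u_j+u_{j-1})\geqslant0$. So the sequence $(u_j)$ is convex, and in particular $u_j+u_{-j}\geqslant2u_0$. Hence for every $n\geqslant1$,
\begin{align*}
n^2u_0\leqslant\sum_{|j|<n}(n-|j|)\,u_j=\psi_n-2\psi_0+\psi_{-n}=2n^2\|x\|^2+O(n).
\end{align*}
Letting $n\to\infty$, we obtain
\begin{align*}
\|y+x\|^2+\|y-x\|^2\leqslant2\|x\|^2+2\|y\|^2 .
\end{align*}
Applying this to the pair $y+x$, $y-x$ gives the reverse inequality. By the Jordan--von Neumann theorem~\cite{jvn}, the norm of $E$ comes from an inner product. \qed

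\begin{thebibliography}{99}

\bibitem{blm}
St\'ephane Boucheron, G\'abor Lugosi, and Pascal Massart.
\newblock {\em Concentration Inequalities: A Nonasymptotic Theory of Independence}.
\newblock Oxford University Press, 2013.

\bibitem{eldan}
Ronen Eldan.
\newblock Thin shell implies spectral gap up to polylog via a stochastic localization scheme.
\newblock {\em Geometric and Functional Analysis}, 23:532--569, 2013.

\bibitem{hoeffding56}
Wassily Hoeffding.
\newblock On the distribution of the number of successes in independent trials.
\newblock {\em Annals of Mathematical Statistics}, 27:713--721, 1956.

\bibitem{hoeffding63}
Wassily Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock {\em Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{jvn}
Pascual Jordan and John von Neumann.
\newblock On inner products in linear, metric spaces.
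\newblock {\em Annals of Mathematics}, 36:719--723, 1935.

\bibitem{kont1}
Aryeh Kontorovich.
\newblock A homogenization principle for total variation.
\newblock arXiv:2604.03882, 2026.

\bibitem{kont2}
Aryeh Kontorovich.
\newblock A local-to-global principle for $f$-divergence homogenization.
\newblock arXiv:2610.31164, 2026.

\bibitem{lt}
Michel Ledoux and Michel Talagrand.
\newblock {\em Probability in Banach Spaces}.
\newblock Springer, 1991.

\bibitem{ms}
Stephen~J. Montgomery-Smith.
\newblock Comparison of sums of independent identically distributed random vectors.
\newblock {\em Probability and Mathematical Statistics}, 14:281--285, 1993.

\bibitem{msp}
Stephen~J. Montgomery-Smith and Alexander~R. Pruss.
\newblock A comparison inequality for sums of independent random variables.
\newblock {\em Journal of Mathematical Analysis and Applications}, 254:35--42, 2001. arXiv:math/9811124.

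\bibitem{pruss}
Alexander~R. Pruss.
\newblock Comparisons between tail probabilities of sums of independent symmetric random variables.
\newblock {\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 33:651--671, 1997.

\bibitem{rs}
Herbert Robbins and David Siegmund.
\newblock Boundary crossing probabilities for the Wiener process and sample sums.
\newblock {\em Annals of Mathematical Statistics}, 41:1410--1429, 1970.

\bibitem{skorski}
Maciej Skorski.
\newblock Revisiting concentration of missing mass.
\newblock arXiv:2005.10018, 2020.

\bibitem{vw}
Aad~W. van~der Vaart and Jon~A. Wellner.
\newblock {\em Weak Convergence and Empirical Processes}.
\newblock Springer, 1996.

\end{thebibliography}

\end{document}
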